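# Nearly Matching the Best Sliver-Free Decision Tree in Almost Linear Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal dyadic decision trees can be computed in nearly linear time because every cut is made at a midpoint. We show that this restriction can be greatly weakened. For every fixed dimension, we give a deterministic algorithm running in time $n^{1+o(1)}$ whose output has penalized empirical loss within a factor $1+o(1)$ of that of the best *sliver-free* tree, of any size. A sliver is a node that is at once extremely thin compared with its parent and holds a very small share of the parent's leaves. In particular, all balanced trees are sliver-free, whatever their thresholds. Under the Exponential Time Hypothesis, the factor cannot be replaced by 1 with a running time exponent independent of the dimension. The case of unrestricted trees remains open.

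## 1 Introduction

We consider the problem of minimizing, over axis-parallel decision trees, the empirical loss on $n$ points in dimension $d$ plus a constant times the number of leaves. CART [6] treats this criterion greedily. The optimal dyadic tree (ODT) algorithm of Blanchard, Schäfer, Rozenholc and Müller [5], which builds on Donoho [11], minimizes it globally in time $n(\log n)^{O(d)}$, but only over trees that cut each cell at its midpoint. This can multiply the number of leaves by a factor of order $(\log n)^d$, a serious loss for a model whose appeal is its small size. Our purpose is to find out how much of the dyadic restriction is needed for a global search in almost linear time.

With free thresholds, the statistical behavior of the exact minimizer is now well understood [8, 18], but computing it is expensive. Dynamic programming takes time $O(dn^{2d+1})$ [14], or $O(dn^{2+1/d})$ for data on a regular grid [8]. Under the Exponential Time Hypothesis (ETH), a smallest tree without training errors cannot be found in time $f(d)\,n^{o(d/\log d)}$ [14]. The parameterized algorithms of [14, 17] are exponential in the size of the tree, and the branch-and-bound solvers of [7, 15] reach depth three or four. On the approximation side, near-linear time schemes with ratio $1+\varepsilon$ exist in dimension one [13]. In higher dimension, fast methods round the cells to fixed grids, which costs a constant factor [16] or a polylogarithmic factor [10] in the number of cells.

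Our main result is that, for fixed $d$, a ratio $1+o(1)$ can be reached in time $n^{1+o(1)}$ against every tree in which each node satisfies at least one of two conditions:

- it keeps a fraction at least about $2^{-(\log n)^{0.9}}$ of its parent's side, measured in ranks or in coordinates of $O(\log n)$ bits;
- it keeps a fraction at least about $(\log n)^{-c}$ of its parent's leaves, where $c>0$ depends only on $d$.

We call such trees sliver-free. The data are arbitrary, the number of leaves is unrestricted, and the error is purely multiplicative. For example, if a balanced tree with $s$ leaves and arbitrary thresholds fits the data perfectly, the algorithm finds a perfect tree with $(1+o(1))s$ leaves. To our knowledge, no such ratio was known for large trees with a running time exponent independent of $d$, even for balanced trees or for trees cutting in the middle third of each cell.

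The result follows from an inequality valid for every tree (Theorem 1), whose error term counts the cuts lying extremely close to a typical leaf. We fall short of an approximation scheme against all trees, because this term can be large.

The method rests on a structural fact. A threshold can be located by binary search, as in [13, 14, 17]. However, the search depends on all earlier cuts, so the numbers of trials multiply along a branch. We show that a sliver-free tree can be refined, with a fraction $o(1)$ of additional leaves, so that each cell depends on only a few searched cuts and on a few coarse grid boxes. The refinement uses random shifting in the manner of [1, 3], with a schedule resembling the phases used in the analysis of paging [12]. The running time is bounded as in [5], by counting the cells that contain a given training point.

Section 2 describes the algorithm and its running time. Section 3 states the guarantees, and Section 4 discusses their limits. The remaining proofs are in the Appendix.

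## 2 Setup and algorithm

Throughout, $\log$ is the binary logarithm, and constants hidden in $O(\cdot)$ may depend on $d$. We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where the $X_i$ are integer points of $\mathcal X=[0,2^k)^d$ and $k\ge\log n$. Arbitrary real data take this form, with $k=\lceil\log n\rceil$, when each coordinate is replaced by its rank. This does not change the ways in which a tree can split the sample.

### 2.1 Trees with free thresholds

A *box* is a product of half-open intervals with integer endpoints. A *tree* is a binary tree whose nodes $v$ carry boxes $B_v$. The root carries $\mathcal X$. Each internal node is split into $B_v\cap\{x_i<z\}$ and $B_v\cap\{x_i\ge z\}$, for some direction $i$ and some integer $z$ strictly inside its $i$-th side. We write $|T|$ for the number of leaves of $T$, and identify leaves with their boxes.

**Definition 1.** A non-root node is *$\alpha$-thin* if its side in the direction of its parent's cut is less than $\alpha$ times that of its parent. It is *$\beta$-light* if it holds less than a fraction $\beta$ of its parent's leaves. A tree is

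- *$\alpha$-central* if no node is $\alpha$-thin;
- *$\beta$-balanced* if no node is $\beta$-light;
- *$(\alpha,\beta)$-sliver-free* if no node is both.

Dyadic trees are the $\frac12$-central trees. Passing to $\frac14$-central trees already changes the optimum considerably. Take the full grid $\{0,\dots,2^h-1\}^d$ with $h$ even, and label positively the points of $[z,2^h)^d$, where $z=\lfloor 2^h/3\rfloor$. A $\frac14$-central tree with $d+1$ leaves makes no error. The interval $[z,2^h)$ has at least $h/2$ maximal dyadic subintervals, so an error-free dyadic tree has at least $(h/2)^d$ leaves.

### 2.2 Loss functions and penalized cost

For a nonnegative loss function, let
$$L(B)=\min_{\hat y}\sum_{i:\,X_i\in B}\mathrm{loss}(\hat y,Y_i)$$
be the loss of the best constant prediction on $B$. Then $L$ is monotone under inclusion, and splitting a box never increases the total loss. We count arithmetic operations at unit cost, and assume that $L(B)$ can be computed in $O(k)$ operations per training point of $B$. This covers the misclassification loss, the square loss, and the minus-log loss for class probabilities.

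Let $L(T)$ be the sum of $L$ over the leaves of $T$. For a penalty $\gamma>0$, the criterion is
$$\mathcal E(T)=L(T)+\gamma|T|. \tag{1}$$
We assume $L(\mathcal X)\le 2^{k^2}\gamma$. We also put $w(B)=L(B)+\gamma$ if $B$ contains a training point, and $w(B)=0$ otherwise.

### 2.3 Approximate cost minimization algorithm

The algorithm has two integer parameters, $a\ge1$ and $m\ge m_0$, where $m_0$ is a sufficiently large constant depending only on $d$. They must satisfy
$$m^{\kappa}(a+\log k)\le k,\qquad \kappa=2(d+2)^3. \tag{2}$$
We set
$$q=m^{d+2}-1,\quad J=(q+1)^{2d},\quad r=\Big\lfloor\frac{k}{mJ}\Big\rfloor,\quad P=\frac{(d+5)k}{m},\quad H=16^r,\quad \delta=64^{-r}.$$
Condition (2) implies
$$J\le k,\qquad \frac{k}{2mJ}\le r\le\frac{k}{mJ},\qquad 2^r\ge k^m. \tag{3}$$

A box has *precision $\pi$* if each of its sides is a union of at most $2^\pi$ consecutive dyadic intervals of equal length. At most $((k+1)4^\pi)^d$ such boxes contain a given point.

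The dictionary of the algorithm is indexed by records of how a box was obtained. An *address* is a list
$$\sigma=\big((A_0,p_0),\dots,(A_j,p_j)\big)$$
of boxes $\mathcal X=A_0\supset\dots\supset A_j$ with integer *prices* $0=p_0<\dots<p_j\le P$. The root address is $\sigma_0=((\mathcal X,0))$. For a box $B\subset A_j$, the *successors of $\sigma$ for $B$* are the following lists, whenever their last price is at most $P$.

- **(S1)** The list $\sigma$ followed by $(B,\,p_j+r)$.
- **(S2)** The entries $0,\dots,l$ of $\sigma$ followed by $(A_l\cap Q,\,p_l+\pi)$. Here $0\le l\le j$, $\pi\ge r$ is an integer, and $Q\supset B$ is a box of precision $\pi$.

Rule (S1) remembers one more cut. Rule (S2) forgets everything after $A_l$ and replaces it with a grid box. The algorithm is given in Table 1.

---

**Value$(t,\sigma)$.** Let $A$ be the last box of $\sigma$. Results are stored in a dictionary and never recomputed.

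1. If $t=0$, return $w(A)$.
2. Loop over directions $i$ and over budgets $y=\gamma,\ \gamma(1+\delta),\ \gamma(1+\delta)^2,\dots$, up to the first budget that is at least $w(\mathcal X)$:
   - Let $[z_-,z_+)$ be the $i$-th side of $A$, and write $\mathrm{Left}(z)=\mathrm{Part}(t-1,\sigma,A\cap\{x_i<z\})$.
   - By bisection, find an integer $z\in[z_-,z_+]$ such that $\mathrm{Left}(z)\le y$ and either $z=z_+$ or $\mathrm{Left}(z+1)>y$.
   - Record the candidate $\mathrm{Left}(z)+\mathrm{Part}(t-1,\sigma,A\cap\{x_i\ge z\})$.
3. Return the minimum of $w(A)$ and of the candidates.

**Part$(t,\sigma,B)$.** If $B$ contains no training point, return 0. Otherwise return the minimum of $w(B)$ and of $\mathrm{Value}(t,\sigma')$ over all successors $\sigma'$ of $\sigma$ for $B$.

**Output.** Compute $\mathrm{Value}(H,\sigma_0)$. Route the training points from the root along the minimizing choices, skipping any cut that sends all current points to one side. Call the resulting tree $\widehat T$.

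*Table 1: The search over addresses.*

---

The bisection does not require $\mathrm{Left}$ to be monotone. Since $\mathrm{Left}(z_-)=0$, it can maintain a lower position within the budget and an upper position that is over budget or equal to $z_++1$. It uses at most $k+1$ evaluations.

The last box of a successor for $B$ contains $B$. So the points routed to an address always lie in its last box, and monotonicity of the loss gives
$$\mathcal E(\widehat T)\le \mathrm{Value}(H,\sigma_0). \tag{4}$$

### 2.4 Running time

**Proposition 1.** *Under (2), the algorithm uses $n\,2^{O(k/m)}$ operations.*

*Proof.* Let $\mathcal S$ be the set of addresses on which Value is called. By induction, every prefix of a member of $\mathcal S$ belongs to $\mathcal S$. Fix a training point $x$. We count the members of $\mathcal S$ whose last box, and hence every box, contains $x$.

By (3), there are $O(k^2/\delta)\le 2^{7r}$ budgets. A given address is therefore extended through (S1) in at most $Hd\,2^{7r}(k+2)\le 2^{12r}$ ways. It is extended through (S2), with price increment $\pi$ and a box containing $x$, in at most $((k+1)4^\pi)^d\le2^{3d\pi}$ ways. Altogether there are at most $2^{(3d+12)\pi}$ relevant extensions with increment $\pi$. There are at most $2^P$ sequences of positive integer increments with sum at most $P$. Hence $x$ lies in the last box of at most $2^{(3d+13)P}$ members of $\mathcal S$.

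Let $n_\sigma\ge1$ be the number of training points in the last box of $\sigma\in\mathcal S$. We have shown that $\sum_{\sigma}n_\sigma\le n2^{O(P)}$. A range tree [4], built once in time $O(nk^d)$, lists these points in time $O(k^d+n_\sigma)$. Apart from further calls to Value, one evaluation of $\mathrm{Value}(t,\sigma)$ therefore takes $n_\sigma2^{O(P)}$ operations. There are $H+1\le 2^{O(P)}$ values of $t$, and tracing the output takes $n2^{O(P)}$ operations. Finally, $P=O(k/m)$. □

## 3 Guarantees

### 3.1 An inequality for every tree

**Definition 2.** Let $R$ be a leaf of $T$, with sides $I_1,\dots,I_d$. A cut $\{x_i=z\}$ made at an ancestor of $R$ *grazes* $R$ if the distance from $z$ to $I_i$ is less than $2^{-a}|I_i|$. Let $g(R)$ be the number of such cuts, and put
$$\Gamma_a(T)=\frac1{|T|}\sum_{R}g(R)^d.$$

The cuts that form the faces of $R$ always graze it, and there are at most $2d$ of them. Any other grazing cut must lie very close to one of these faces.

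**Theorem 1.** *In the setting of Section 2, and under (2), the output satisfies, for every tree $T$,*
$$\mathcal E(\widehat T)\le\Big(1+\frac1k\Big)\left[L(T)+\gamma|T|\Big(1+\frac{\Gamma_a(T)}{m}\Big)\right]. \tag{5}$$

**Remarks and comments.**

- One run competes with all trees at once. The algorithm needs no information on the size, depth or shape of $T$.
- Since $\Gamma_a(T)$ is an average over the leaves, a sufficiently small share of heavily grazed leaves does no harm.
- The output is an ordinary decision tree. It need not itself be central, balanced or sliver-free.

### 3.2 Sliver-free trees

**Theorem 2.** *Fix $d$, let $c=1/(30d\kappa)$, and let $n\to\infty$ with $k=O(\log n)$. In the setting of Section 2, the following hold for suitable choices of $a$ and $m$.*

1. *Let $\alpha=2^{-\lfloor k^{0.9}\rfloor}$ and $\beta=k^{-c}$. The algorithm runs in time $n\,2^{O((\log n)^{1-c})}$, and for every $(\alpha,\beta)$-sliver-free tree $T$,*
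$$\mathcal E(\widehat T)\le\big(1+O((\log n)^{-c})\big)\,\mathcal E(T).$$
2. *Let $\alpha=n^{-o(1)}$ be any given sequence. The algorithm runs in time $n^{1+o(1)}$, and $\mathcal E(\widehat T)\le(1+o(1))\,\mathcal E(T)$ uniformly over $\alpha$-central trees $T$.*
3. *In either case, take the misclassification loss and $\gamma=2^{-dk-3}$. If some tree $T$ of the class makes no training error, then for $n$ large enough $\widehat T$ makes none, and $|\widehat T|\le(1+o(1))|T|$.*

Balance does not depend on the coordinates. After the rank transformation, parts 1 and 3 therefore apply to arbitrary real data and to all $\beta$-balanced trees on the ranks, with no condition on their thresholds.

### 3.3 An oracle-type inequality for classification

Suppose that the sample is i.i.d., with $S$ classes and $X$ distributed arbitrarily on $[0,2^k)^d$. Here the grid is fixed in advance. Rounding the coordinates of $X$ down changes the prediction of no tree. Write $\mathrm{Err}(T)$ for the error probability of a tree with labeled leaves, and label the leaves of $\widehat T$ by majority vote.

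**Corollary 1.** *Let $0<\theta\le1$. Under (2), with the misclassification loss and $\gamma=\theta^{-1}\ln(8dS2^k)$,*
$$\mathbb E\,\mathrm{Err}(\widehat T)\le(1+\theta)\Big(1+\frac1k\Big)\inf_T\left[\mathrm{Err}(T)+\frac{\gamma|T|}{n}\Big(1+\frac{\Gamma_a(T)}m\Big)\right].$$

Suppose for instance that $S$ is fixed and the labels are given by a sliver-free tree with $s$ leaves. In the regime of Theorem 2, the error is then $O(s\log n/n)$, with a leading constant that does not depend on $d$. The corollary bounds the error itself and not the excess over the Bayes error, so it is most informative when the noise is low.

### 3.4 Exactness cannot be kept

ODT minimizes its criterion exactly. Once the cuts may move away from the midpoints, some approximation is necessary.

**Proposition 2.** *Assume ETH. For two classes, the misclassification loss and $k=\lceil\log n\rceil$, no algorithm with running time $f(d)\,n^{o(d)}$ always returns a tree whose cost (1) is at most that of every $\frac14$-central tree.*

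The proof is a variant of the reductions known for the maximum weight box problem [2].

## 4 Discussion

We have shown that, in fixed dimension, a global search in almost linear time does not require midpoint cuts. Up to a factor $1+o(1)$, it suffices to exclude nodes that are both extremely thin and light.

The result is asymptotic. Condition (2) requires enormous samples, and we do not propose the algorithm as a practical replacement for ODT. We also do not recover the excess-risk inequalities of [5, 18], since a relative error on a loss of order $n$ can be much larger than the penalty.

The main question left open is whether the term $\Gamma_a(T)$ can be removed from (5). The difficult trees move one face of a cell inward many times by tiny amounts, interleaved with cuts in other directions. Forgetting the position of such a face splits the leaves that eventually touch it. Our analysis only refines the given tree, and removing this term may require exchanging parts of different trees.

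## A Proofs

We first identify the trees with which the search competes (Lemma 1). We then decide when to forget cuts (Lemma 2) and how (Lemma 3). Theorem 1 follows by combining the three lemmas.

### A.1 Addressed trees

Call a tree *addressed* if each node $v$ can be given an address $\sigma(v)$ with last box $B_v$, so that the root has address $\sigma_0$ and, for every child $v'$ of $v$, $\sigma(v')$ is a successor of $\sigma(v)$ for $B_{v'}$.

**Lemma 1.** *If $T'$ is addressed and has depth at most $H$, then $\mathcal E(\widehat T)\le(1+1/k)\,\mathcal E(T')$.*

*Proof.* Let $W(v)\ge\gamma$ be the sum of $L(R)+\gamma$ over the leaves $R$ below $v$. Write $\sigma\preceq\sigma(v)$ if the two addresses have the same length and prices, and each box of $\sigma$ is contained in the corresponding box of $\sigma(v)$. We prove by induction on $t$ that
$$\mathrm{Value}(t,\sigma)\le(1+\delta)^tW(v)$$
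whenever $\sigma\preceq\sigma(v)$ and the subtree at $v$ has depth at most $t$.

For a leaf this follows from the monotonicity of $w$. Otherwise, let $v$ be cut at $\{x_i=z^*\}$ into a lower child $v_-$ and an upper child $v_+$. Let $A$ be the last box of $\sigma$, and let $B\subset A\cap B_{v_\pm}$ be a box containing a training point. The rule that produced $\sigma(v_\pm)$, with the same $l,\pi,Q$ in case (S2), also gives a successor $\sigma'$ of $\sigma$ for $B$, and $\sigma'\preceq\sigma(v_\pm)$. By induction,
$$\mathrm{Part}(t-1,\sigma,B)\le W_\pm:=(1+\delta)^{t-1}W(v_\pm). \tag{6}$$
This is trivially true when $B$ contains no training point.

Take the smallest budget $y\ge\min(W_-,w(\mathcal X))$. Then $y\le(1+\delta)W_-$. By (6), and because Part never exceeds $w(\mathcal X)$, we have $\mathrm{Left}(z')\le y$ at every position $z'\le z^*$. So the bisection returns some $z\ge\min(z^*,z_+)$, and $A\cap\{x_i\ge z\}\subset B_{v_+}$. By (6) again, the recorded candidate is at most $y+W_+\le(1+\delta)^tW(v)$.

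We conclude with (4) and $(1+\delta)^H\le\exp(4^{-r})\le1+1/k$. □

### A.2 The schedule

Each step down a branch moves one of the $2d$ faces of the current box. A branch thus spells a word $\varphi_1\varphi_2\cdots$ on $2d$ letters. We call the depth *time*. The cut made at time $u$ is *current* at time $t\ge u$ if the letter $\varphi_u$ does not occur in $(u,t]$.

We divide the word into nested *phases*. The 1-phases are the single letters, and each of them is finished. For $j=1,\dots,2d$, group the $j$-phases from left to right. A group is declared finished at the end of the first finished $j$-phase by which it contains at least $j+1$ distinct letters. These groups are the $(j+1)$-phases, and the last one may be unfinished. A finished $j$-phase contains at least $j$ distinct letters, and the whole word is one unfinished $(2d+1)$-phase. A phase occupying the times $(t_0,t_1]$ has *start* $t_0$.

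Draw $\omega$ uniformly modulo $q$. Within each $(j+1)$-phase, number the $j$-phases $1,2,\dots$. A time $t$ is a *reset of order $j$* if a $j$-phase with number congruent to $\omega$ finishes at $t$.

If $t$ is a reset, take its largest order $j$, and let $b(t)$ be the start of the $(j+1)$-phase containing $t$. Otherwise let $b(t)=t-1$. The *chain* of $t$ is $\{t,b(t),b(b(t)),\dots,0\}$. The cut made at time $u$ is *rounded* at a reset $t$ if $b(t)<u\le t$ and it is current at $t$.

At time $t$, all these notions depend only on $\omega$ and $\varphi_1,\dots,\varphi_t$. They are therefore consistently defined on the nodes of a tree.

**Lemma 2.** *For every word:*

1. *$b(t)$ belongs to the chain of every $t'$ with $b(t)\le t'<t$;*
2. *every chain has at most $J$ nonzero elements;*
3. *each cut is rounded at some time with probability at most $4d/q$.*

*Proof.* Let $t'$ lie in a $j$-phase with start $t_0$. Then $b(t')\ge t_0$, unless $t'$ is a reset of order at least $j$, in which case this phase finishes at $t'$.

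(1) This is clear if $t$ is not a reset. Otherwise, the times strictly between $b(t)$ and $t$ lie in a phase with start $b(t)$ and do not finish it. A chain starting among them cannot jump over $b(t)$.

(2) We show that a chain has at most $(q+1)^{j-1}$ elements in any $j$-phase. This is clear for $j=1$. Inside a $(j+1)$-phase, a chain leaving a $j$-phase either leaves the $(j+1)$-phase or lands at the end of the preceding $j$-phase. Among $q$ consecutive such ends, one is a reset of order $j$, from which the chain leaves the $(j+1)$-phase. So the chain visits at most $q+1$ of the $j$-phases. This completes the induction, and $j=2d+1$ gives the claim.

(3) Fix a time $u$ and an order $j$, and let $\Phi$ be the $(j+1)$-phase containing $u$. We claim that the cut $u$ is current at no more than two ends of finished $j$-phases of $\Phi$. Let $t_1<t_2$ be the first two such ends. The $j$-phase $(t_1,t_2]$ contains at least $j$ distinct letters, none equal to $\varphi_u$. So $\Phi$ contains at least $j+1$ distinct letters by time $t_2$, and finishes there. This proves the claim.

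Each of these ends is a reset of order $j$ with probability $1/q$. Summing over the $2d$ orders gives the result. □

### A.3 Layers

Independently of $\omega$, draw $\tau$ uniformly in $\{0,\dots,r-1\}$ and $\xi$ uniformly in $\{0,\dots,2^r-1\}$, independently of each other. For $\ell\ge r$, put
$$Z_\ell=\xi2^{\ell-r}+2^\ell\mathbb Z.$$
Define $\rho_0=0$ and $\rho_{j+1}=\rho_j+1+\lfloor\rho_j/m\rfloor$.

To *subdivide* an interval $I=[f,f')$ *at $f$*, let $\ell_0$ be the largest integer congruent to $\tau$ modulo $r$ with $2^{\ell_0}\le|I|$. Put $\ell_j=\ell_0-r\rho_j$, and let $N\ge0$ be the number of indices $j\ge1$ with $\ell_j\ge r$. For $1\le j\le N$, let $z_j$ be the point of $Z_{\ell_j}$ in
$$[f+2^{\ell_j},\,f+2^{\ell_j+1}).$$
We call $z_j$ a *mark of level $\ell_j$*. With $z_0=f'$ and $z_{N+1}=f$, we have $z_0>z_1>\dots>z_{N+1}$. The intervals $\Lambda_j=[z_{j+1},z_j)$, for $0\le j\le N$, are the *layers*. Subdivision at an upper endpoint is symmetric.

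**Lemma 3.**

1. *$N\le M:=1+m\log(2mJ)$.*
2. *If $N\ge1$, every layer has length at most $(1-4^{-r})|I|$. If $N=0$, then $|I|<8^r$.*
3. *For each layer $\Lambda$ there is an integer $0\le h\le k$ such that its endpoints other than $f'$ are multiples of $2^h$, and*
$$\log\frac{|\Lambda|}{2^h}\le3r+\frac1m\log\frac{|I|}{|\Lambda|}.$$

*Proof.* (1) For $j\ge1$ we have $\rho_j\ge(1+1/m)^{j-1}\ge2^{(j-1)/m}$, while $\rho_N\le k/r\le2mJ$.

(2) We have $\log|I|-2r<\ell_1\le\log|I|-r$. If $N=0$, then $\ell_1<r$, which gives the claim. Otherwise $|\Lambda_0|\le|I|-2^{\ell_1}$, and the other layers are shorter than $2^{\ell_1+1}\le|I|/2$.

(3) For $\Lambda_j$, take $h=\max(\ell_{j+1}-r,0)$. Divisibility follows from the definition of $Z_\ell$, and from $h=0$ when $j=N$. For $j=0$ we have $\log|\Lambda_0|-h\le\log|I|-\ell_1+r\le3r$. For $j\ge1$ we have $|\Lambda_j|<2^{\ell_j+1}$, so
$$\log|\Lambda_j|-h\le2r+1+\frac{r\rho_j}{m}\qquad\text{and}\qquad\log\frac{|I|}{|\Lambda_j|}\ge r\rho_j-1.$$
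The claim follows since $r\ge2$. □

### A.4 Proof of Theorem 1

If $|T|=1$, the claim follows from $\mathrm{Value}(H,\sigma_0)\le w(\mathcal X)$. So assume $|T|\ge2$, which implies $\Gamma_a(T)\ge1$. We construct a random refinement $T'$ of $T$. We show that it is always addressed and of depth at most $H$, and then bound its expected size.

**Construction.** To each node $v$ of $T$ we attach a partition of each side of $B_v$ into intervals. At the root these partitions are trivial. A child first inherits the restrictions of its parent's partitions. Then, for each cut that is rounded at this child for the first time, we take the interval adjacent to the cut and subdivide it at the cut. These subdivisions, of which there are at most $2d$, are made one after another.

The *cells* of $v$ are the products of the resulting intervals. They are arranged in a tree $T'$ as follows. A cell of $v$ is first split by the cut of $T$ at $v$, if that cut passes through it. We call this an *inherited cut*. Each part lies in a child of $v$, and is then split by the new marks of that child that pass through it, one subdivision after another. The leaves of $T'$ are the cells of the leaves of $T$. In particular $L(T')\le L(T)$.

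Along a branch of $T'$, let $C(t)$ denote the cell at time $t$. Consecutive cells may coincide. At most $2dM$ other nodes of $T'$ lie between two consecutive distinct cells.

**Step 1: the cell at a reset.** Let $t$ be a reset. We claim that $C(t)=C(b(t))\cap Q$ for a box $Q$ of precision
$$\pi(t)=\left\lceil3r+1+\frac1m\log\frac{\operatorname{vol}C(b(t))}{\operatorname{vol}C(t)}\right\rceil.$$

Fix a direction, and let $I$ and $I^0$ be the sides of $C(t)$ and $C(b(t))$. Call an endpoint of $I$ *new* if it differs from the corresponding endpoint of $I^0$. A new endpoint is a mark or an inherited cut, created during $(b(t),t]$. If it is an inherited cut, that cut is still current at $t$, so it is rounded at $t$. At its first rounding, the side of our box was the interval adjacent to it and was subdivided.

In both cases, the new endpoint is an endpoint, other than $f'$, of a layer $\Lambda\supset I$ in a subdivision of some interval contained in $I^0$. By Lemma 3(3), it is a multiple of some $2^h$ with
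$$\log\frac{|I|}{2^h}\le3r+\frac1m\log\frac{|I^0|}{|I|}.$$
If both endpoints are new, take the smaller of the two values of $h$. Define the side of $Q$ by rounding $I$ outward to multiples of $2^h$. It consists of at most $|I|2^{-h}+2\le2^{\pi(t)}$ dyadic intervals. New endpoints do not move, so its intersection with $I^0$ is $I$. If neither endpoint is new, take the side $[0,2^k)$. This proves the claim.

**Step 2: $T'$ is addressed.** Let $0=t_0<\dots<t_j=t$ be the chain of $t$. Form a list $\sigma_t$ from $C(0)$ and those boxes $C(t_l)$ that differ from $C(t_{l-1})$. The price increment of such an entry is $\pi(t_l)$ if $t_l$ is a reset, and $r$ otherwise. By Lemma 2(2), and because the volume terms telescope, the last price is at most $J(3r+2)+dk/m$.

A node $C$ of $T'$ that is a cell is one during an interval of times $[t^-,t^+]$, which depends only on $C$. Give it the list $\sigma_{t^+}$. For the root this is $\sigma_0$. Give every other node the list obtained from its parent's by (S1). All prices are then at most
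$$J(3r+2)+\frac{dk}m+2dMr\le5Jr+\frac{dk}{m}\le P,$$
since $2dM\le J$ for $m\ge m_0$.

It remains to check the successor condition at a cell $C$ other than the root. The previous cell $C(t^--1)$ has the list $\sigma_{t^--1}$. Let $t$ be the smallest element of the chain of $t^+$ with $t\ge t^-$. Then $b(t)\le t^--1<t$, and $\sigma_{t^+}$ is $\sigma_{b(t)}$ followed by one entry with box $C$.

- If $t$ is not a reset, then $t=t^-$ and $C$ is a child of $C(t^--1)$ in $T'$. Rule (S1) applies.
- If $t$ is a reset, Lemma 2(1) shows that $\sigma_{b(t)}$ is a prefix of $\sigma_{t^--1}$. It is therefore a prefix of the list of the parent of $C$. By Step 1, rule (S2) applies.

**Step 3: $T'$ has depth at most $H$.** Give a box with side lengths $\lambda_1,\dots,\lambda_d$ the potential
$$\sum_{i=1}^d\big(\min(\lambda_i,8^r)+8^r\ln\lambda_i\big).$$
It lies between 0 and $\Psi=d(k+1)8^r$, and it does not increase along a branch of $T'$.

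Fix a branch. Say that a subdivision *acts* if the subdivided interval is a side of the current box of the branch. By Lemma 3(2), an acting subdivision with $N\ge1$ lowers the potential by at least 1. So the branch has at most $M\Psi$ cuts at marks.

Now take $J+1$ consecutive inherited cuts of the branch, made at times $u_0<\dots<u_J$. By Lemma 2(2), one of these times, say $u$, is not in the chain of $u_J$. There is thus a reset $t$ with $b(t)<u<t\le u_J$. The cut with letter $\varphi_u$ that is current at $t$ is rounded at $t$. Hence the interval adjacent to the face $\varphi_u$ is subdivided at some time in $[u,t]$.

Just after the cut $u$, the side of our box is the interval adjacent to the face $\varphi_u$. It remains so until a subdivision acts on it. Therefore some subdivision acts on this side during $[u,t]$. If it has $N\ge1$, the potential drops by at least 1. If it has $N=0$, the side is then shorter than $8^r$ and strictly shorter than before the cut $u$, so again the potential has dropped by at least 1.

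Applying this to disjoint groups of $J+1$ cuts, the branch has at most $(J+1)(\Psi+1)$ inherited cuts. By (3), its total length is $O(k^2)\,8^r\le16^r$.

**Step 4: the size of $T'$.** Fix a leaf $R$ of $T$, with sides $I_1,\dots,I_d$. Its number of cells is $\prod_i(1+n_i)$, where $n_i$ counts the marks made on its branch that lie strictly inside $I_i$.

*A deterministic bound.* Consider such a mark, of level $\ell$, made at a lower face. At any later subdivision at the lower face in that direction, the subdivided interval ends at or before this mark. It is thus shorter than $2^{\ell+1}$, and the new marks have levels below $\ell$. So the marks inside $I_i$ made at lower faces have distinct levels. These levels lie in $[r,k-r]$ and are congruent modulo $r$. The same holds for upper faces. Hence $n_i\le2k/r$, and $R$ has at most $(5mJ)^d$ cells.

*Cuts that do not graze $R$.* Suppose that a subdivision at such a cut puts a mark of level $\ell$ inside $I_i$. The mark is at distance less than $2^{\ell+1}$ from the cut, so $2^{\ell+1}>2^{-a}|I_i|$.

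Let $\mathcal B$ be the event that, for some $i$ and some $\ell\in[r,k]$ with $\ell\equiv\tau \pmod r$ and $\ell>\log|I_i|-a-1$, the set $Z_\ell$ meets the interior of $I_i$. A fixed $\ell$ is congruent to $\tau$ with probability $1/r$. Independently, each multiple of $2^{\ell-r}$ lies in $Z_\ell$ with probability $2^{-r}$. So $Z_\ell$ meets $I_i$ with probability at most $|I_i|2^{-\ell}+2^{-r}$.

At most $a+1$ of the levels considered are at most $\log|I_i|$. Over the remaining ones, these probabilities sum to at most $2+k2^{-r}\le3$. Thus
$$\mathbb P(\mathcal B)\le\frac{d(a+4)}r.$$

*Cuts that graze $R$.* Let $U\le g(R)$ be the number of them that are rounded on the branch of $R$. By Lemma 2(3), $\mathbb E\,U\le4d\,g(R)/q$. Each causes a single subdivision, with at most $M$ marks. Outside $\mathcal B$, the number of cells of $R$ is therefore at most
$$(1+MU)^d\le1+(2M)^dg(R)^{d-1}U.$$

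Combining the three bounds, the expected number of cells of $R$ is at most
$$1+(5mJ)^d\,\frac{d(a+4)}r+\frac{4d(2M)^d}{q}\,g(R)^d.$$
By (2) and (3), the second term is $O((mJ)^{d+1}m^{-\kappa})$. This is $O(m^{-2})$, because $(d+1)(2d^2+4d+1)\le\kappa-2$. Since $M=O(m\log m)$, the coefficient of $g(R)^d$ is $O(m^{-2}\log^dm)$. Both are at most $1/(2m)$ for $m\ge m_0$. Summing over $R$ and using $\Gamma_a(T)\ge1$, we get
$$\mathbb E\,|T'|\le|T|\Big(1+\frac{\Gamma_a(T)}m\Big).$$

Some choice of $(\omega,\tau,\xi)$ gives a tree $T'$ no larger than this. Lemma 1 applied to that tree, together with $L(T')\le L(T)$, yields (5). The random choices occur only in this proof and not in the algorithm. □

### A.5 Proof of Theorem 2

Fix a leaf $R$ and a letter $\varphi$ in direction $i$. Let $g_\varphi(R)$ be the number of cuts with this letter that graze $R$. These are the last $g_\varphi(R)$ cuts with this letter on the branch. At each of them except the first, the child not containing $R$ lies between this cut and the previous one. That child has $i$-th side shorter than $2^{-a}|I_i|$, so it is $2^{-a}$-thin.

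In parts 1 and 2, take for $m$ the largest integer allowed by (2).

*Part 2.* Take $a=\max(1,\lceil\log(1/\alpha)\rceil)=o(k)$, so that $m\to\infty$. An $\alpha$-central tree has no $2^{-a}$-thin node. Hence $g_\varphi\le1$ and $\Gamma_a(T)\le(2d)^d$. Apply Theorem 1 and Proposition 1.

*Part 1.* Take $a=\lfloor k^{0.9}\rfloor$, so that $m\ge k^{1/(11\kappa)}$ for large $k$. Draw a uniform leaf $R$ by walking down from the root, entering each child with probability proportional to its number of leaves.

For $\nu\in\{0,\dots,k\}$, call a child a *$\nu$-exit* if its $i$-th side is shorter than $2^\nu$ and it is not $\beta$-light. Suppose that $g_\varphi(R)\ge j$, and put $\nu=\lfloor\log|I_i|\rfloor$. The thin children found above have sides shorter than $|I_i|/2<2^\nu$. They are not $\beta$-light, because $T$ is sliver-free. So the walk has met at least $j-1$ nodes having a $\nu$-exit. It has never entered one, since all ancestors of $R$ have $i$-th side at least $2^\nu$.

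For fixed $\nu$, this has probability at most $(1-\beta)^{j-1}$. Therefore
$$\mathbb P\big(g_\varphi(R)\ge j\big)\le(k+1)e^{-\beta(j-1)}.$$
So $g_\varphi(R)$ is stochastically dominated by $1+(\ln(k+1)+E)/\beta$, where $E$ is a standard exponential variable. The $L^d$ norm of $E$ is at most $d$. Minkowski's inequality over the $2d$ letters gives
$$\Gamma_a(T)\le\left(\frac{2d\,(d+1+\ln(k+1))}{\beta}\right)^d=O\big(k^{1/(30\kappa)}\log^dk\big).$$
Hence $\Gamma_a(T)/m=O(k^{-c})$ and $k/m\le k^{1-c}$. Apply Theorem 1 and Proposition 1.

*Part 3.* For large $k$ we have $L(\mathcal X)\le n\le2^{k^2}\gamma$, as required. Since $|T|\le2^{dk}$, we get $\mathcal E(\widehat T)\le(1+o(1))\gamma|T|<1$. The integer $L(\widehat T)$ is thus zero, and dividing by $\gamma$ gives the bound on $|\widehat T|$. □

### A.6 Proof of Corollary 1

There are at most $(4dS2^k)^s$ labeled trees with $s$ leaves, so $\sum_Te^{-\theta\gamma|T|}\le1$. The number $N_T$ of training errors of a fixed labeled tree is binomial, which gives
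$$\mathbb E\exp\big((1-e^{-\theta})\,n\,\mathrm{Err}(T)-\theta N_T\big)\le1.$$
Sum these inequalities with weights $e^{-\theta\gamma|T|}$, keep only the term of $\widehat T$, and apply Jensen's inequality. This yields
$$(1-e^{-\theta})\,n\,\mathbb E\,\mathrm{Err}(\widehat T)\le\theta\,\mathbb E\,\mathcal E(\widehat T).$$
We conclude with (5), $\mathbb E\,L(T)\le n\,\mathrm{Err}(T)$, and $\theta/(1-e^{-\theta})\le1+\theta$. □

### A.7 Proof of Proposition 2

Under ETH, no algorithm decides in time $f(d)\,V^{o(d)}$ whether a simple graph on $\{1,\dots,V\}$ has a clique of size $d$ [9]. Given such a graph, put $\gamma=2d^2V^2+1$ and $\mu=2^{k-1}$. Build the following sample, in which unspecified coordinates are zero.

- *Heavy points.* Place $(d+2)\gamma$ positive points at the origin. For each $i$, place $(d+2)\gamma$ negative points at $x_i=\mu+V$.
- *Light points.* For each $i<j$ and each ordered pair $(u,v)$ of adjacent vertices, place positive points at $(x_i,x_j)=(\mu+u-1,\mu+v-1)$ and $(\mu+u,\mu+v)$. Place negative points at $(\mu+u-1,\mu+v)$ and $(\mu+u,\mu+v-1)$.

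There are $n_0<\gamma$ light points. The total number of points $n=O(V^2)$ does not depend on $\mu$, and $n\ge4V$. So we can set $k=\lceil\log n\rceil$.

Consider a tree of cost less than $(d+2)\gamma$. It has at most $d+1$ leaves, and it separates the origin from all negative heavy points. It therefore consists of one cut in each direction, all on the branch of the origin. The leaf of the origin is $\prod_i[0,z_i)$ with $z_i\le\mu+V$. It is labeled positive, and all other leaves are labeled negative.

Among the four points associated with $(i,j,u,v)$, the number of positive points minus the number of negative points in this leaf is $\mathbf 1\{z_i=\mu+u\}\,\mathbf 1\{z_j=\mu+v\}$. So every tree of this form has cost
$$(d+1)\gamma+\frac{n_0}2-\#\{i<j:\ z_i-\mu\text{ and }z_j-\mu\text{ are adjacent vertices}\},$$
which is less than $(d+2)\gamma$.

The minimum over all trees is thus attained by a tree of this form with every $z_i\in(\mu,\mu+V]$, and such a tree is $\frac14$-central. This minimum equals $(d+1)\gamma+n_0/2-\binom d2$ if and only if the graph has a clique of size $d$. An algorithm as in the statement would compute the minimum, and so decide the clique problem in time $f'(d)\,V^{o(d)}$ for some function $f'$. □
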